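\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}

\title{Samples versus products in trace estimation\\ for positive trace-class operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The idealized infHutch++ estimator of Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c accesses a positive trace-class operator $\A$ through samples from $N(0,\A)$, samples from $N(0,\A^2)$, and operator-vector products. We ask how accurately any adaptive algorithm can estimate $\tr(\A)$ from $s$, $t$ and $q$ of these, respectively. For all budgets, we prove that the worst-case relative mean squared error is at least a constant times $1/((q+1)(s+t+q+1))$. When $s/((q+1)\log^8(t+2))\to\infty$, we determine the optimal error including its constant: it is $(1+o(1))/(2q(s+4t))$ for $q\ge1$ and $(2+o(1))/(s+4t)$ for $q=0$. Under the same condition and for fixed $q$, the local minimax mean squared error at an operator with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ is asymptotically $2\sum_{i>q}\sigma_i^2/(s+4t)$. In this regime, a sample from $N(0,\A^2)$, which infHutch++ uses only to select a subspace, is therefore worth four samples from $N(0,\A)$.
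\end{abstract}

\section{Introduction}

Let $\A$ be a positive trace-class operator on a real separable Hilbert space $\H$. The infHutch++ algorithm of Bujanovi\'c et al.~\cite{BGKO} approximates its trace by
\begin{equation}\label{eq:hpp}
 \tr(Q^*\A Q)+\frac1s\sum_{i=1}^s\|(I-QQ^*)x_i\|^2,\qquad x_i\sim N(0,\A).
\end{equation}
Three resources enter this formula: the $s$ \emph{residual samples} $x_i$, the $t$ \emph{range samples} from $N(0,\A^2)$ that determine the orthonormal quasimatrix $Q$, and the $q$ \emph{products} that form $\A Q$. With $s=t=q$, a total budget of $\mathcal O(\varepsilon^{-1})$ gives relative error $\varepsilon$ at fixed failure probability~\cite[Theorem 8]{BGKO}. With $t=q=0$ one obtains infHutch, which needs $\mathcal O(\varepsilon^{-2})$ samples.

These resources differ in kind. A sample is a passive observation, whereas a product is an exact experiment with a chosen input. This raises the questions of how far one resource can replace another, and whether~\eqref{eq:hpp} extracts all that they contain.

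\paragraph{Contributions.}
Let $R(s,t,q)$ be the smallest worst-case relative mean squared error of any algorithm with this budget. Algorithms may be biased, nonlinear and adaptive. Theorem~\ref{thm:main} shows that
\[
 R(s,t,q)\ge\frac{c}{(q+1)(s+t+q+1)}\qquad\text{for all }s,t,q\ge0.
\]
Thus the orders attained by infHutch and infHutch++ are two points on one lower bound. Reducing the number of products from $\varepsilon^{-1}$ to $\varepsilon^{-1}/K$ raises the number of samples to at least order $K\varepsilon^{-1}$ when $K$ is large. If products are scarce, in the sense that $(q+1)\log^8(t+2)=o(s)$, the same theorem gives
\[
 R(s,t,q)=\frac{1+o(1)}{2q(s+4t)}\quad(q\ge1),\qquad R(s,t,0)=\frac{2+o(1)}{s+4t}.
\]
For fixed $q$ in this regime, it also identifies the local minimax error at every operator. For $s=t$ and an operator of rank greater than $q$, the variance of~\eqref{eq:hpp} is asymptotically at least five times this optimum.

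The lower bound must handle products that depend arbitrarily on the samples. We obtain it by moving $\A$ in a direction that those products cannot see. The upper bound must handle the fact that $\tr(\A)$ is the trace of the square root of the covariance of the range samples, and the square root is singular at zero. We construct an estimator that passes this singularity to a small number of residual samples.

All results concern the idealized access model and do not count arithmetic. In the truncated implementations of~\cite{BGKO}, each sample is replaced by a product and would be counted in $q$.

\paragraph{Related work.}
The estimator~\eqref{eq:hpp} extends Hutch++~\cite{MMMW}, using the range samples of~\cite{KPU}; see~\cite{LW,ZHT} for other infinite-dimensional sketches. Upper bounds involving the product of the deflation rank and the number of residual samples appear in~\cite[Theorem 4]{MMMW} and~\cite[Lemma 7]{BGKO}. Deflation by a Nystr\"om approximation is used in~\cite{ETW,PCK}.

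Lower bounds are known for quadratic-form queries~\cite{WWZ} and for matrix-vector products~\cite{JPWZ,MA,MMMW,WZZ}, in part through the Wishart conditioning argument of~\cite{BHSW}. They count a single kind of query, and they do not constrain $q$ when many more than $\varepsilon^{-1}$ samples are available. We know of no earlier lower bound that separates the three resources. Our argument is a variant of the van Trees inequality~\cite{GL}. Restricting a prior to the affine slice left by adaptive queries is a standard device, used recently in~\cite{Dorn}.

Koltchinskii~\cite{K} studies efficient estimation of $\tr f(\Sigma)$ from $N(0,\Sigma)$ samples for smooth $f$, which excludes the square root. We borrow from Koltchinskii and Li~\cite{KLi} the removal of bias by a Taylor expansion whose factors come from independent batches.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the model and lists the tools we use. Section~\ref{sec:main} proves the lower bound, constructs the matching estimator, and combines the two. Section~\ref{sec:examples} evaluates the results in three examples.

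\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and logarithms are natural.

\subsection{Operators and Gaussian random elements}

We write $\sigma_1\ge\sigma_2\ge\cdots\ge0$ for the eigenvalues of $\A$, $\tau=\tr(\A)$, and $\A_q$ for a best rank-$q$ approximation. For $q\ge1$, as in~\cite[Lemma 7]{GSTV},
\begin{equation}\label{eq:tail}
 \|\A-\A_q\|_\HS^2=\sum_{i>q}\sigma_i^2\le\sigma_q(\tau-q\sigma_q)\le\frac{\tau^2}{4q}.
\end{equation}
For bounded $B$ and positive $Y$, H\"older's inequality for Schatten norms gives
\begin{equation}\label{eq:holder}
 \|YBY\|_\HS\le\|B\|\,\|Y^2\|_\HS.
\end{equation}
If $x\sim N(0,\Gamma)$ and $B$ is a bounded real operator, then
\begin{equation}\label{eq:quad}
 \E\langle Bx,x\rangle=\tr(B\Gamma),\qquad
 \operatorname{Var}\langle Bx,x\rangle\le2\|\Gamma^{1/2}B\Gamma^{1/2}\|_\HS^2,
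\end{equation}
with equality for self-adjoint $B$.

Let $\hat\Gamma=\frac1n\sum_{i=1}^n x_ix_i^*$ be the sample covariance of $n$ independent samples from $N(0,\Gamma)$, where $\|\Gamma\|\le1$, $\tr(\Gamma)\le k$ and $k\ge1$. Koltchinskii and Lounici~\cite{KL} show that, for every $u\ge1$,
\[
 \|\hat\Gamma-\Gamma\|\le C\big(\sqrt{(k+u)/n}+(k+u)/n\big)
\]
with probability at least $1-e^{-u}$. Hence there is a universal $C_1\ge1$, fixed from now on, such that
\begin{equation}\label{eq:KL}
 \E\|\hat\Gamma-\Gamma\|^2\le\beta^2,\qquad
 \P(\|\hat\Gamma-\Gamma\|>\beta)\le e^{-k},\qquad
 \beta=C_1\big(\sqrt{k/n}+k/n\big).
\end{equation}

\subsection{The access model}

An \emph{$(s,t,q)$-algorithm} receives $s$ samples from $N(0,\A)$, $t$ samples from $N(0,\A^2)$, and a random seed, all independent. It then requests up to $q$ exact products $\A v$ and returns a number $T$. Each $v\in\H$, and the output $T$, may be any Borel function of everything seen before. Supplying the samples first loses no generality, because their distribution does not depend on the queries. As in~\cite{BGKO}, a sample comes without the white noise that generated it. We set
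\[
 R(s,t,q)=\inf_{T}\ \sup_{\A\ne0}\ \frac{\E(T-\tr\A)^2}{(\tr\A)^2},\qquad N=s+4t.
\]
For $0<\rho<1$, let $\mathcal U_\rho(\A)$ be the set of self-adjoint operators $\mathcal B$ with $(1-\rho)\A\preceq\mathcal B\preceq(1+\rho)\A$.

\section{Optimal use of samples and products}\label{sec:main}

\subsection{A lower bound near every operator}

Consider a deterministic procedure that applies a symmetric $d\times d$ matrix $X$ to adaptively chosen orthonormal vectors $v_1,\ldots,v_q$, where $q<d$. Put
\[
 \mathcal S_j=\{H=H^T:\ Hv_1=\cdots=Hv_j=0\}.
\]
All matrices in the \emph{slice} $X+\mathcal S_q$ produce the same queries and answers.

\begin{lemma}\label{lem:slice}
If an integrable Borel function on the symmetric matrices has Lebesgue integral zero over every slice, then its integral is zero.
\end{lemma}
\begin{proof}
Use the Frobenius inner product. Choose measurably an orthonormal basis of $\mathcal S_0\ominus\mathcal S_1$, then of $\mathcal S_1\ominus\mathcal S_2$, and so on, ending with a basis of $\mathcal S_q$. The first $j$ answers carry the same information as the coordinates of $X$ in the first $j$ blocks. Each basis element is therefore a function of the preceding coordinates.

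Any such coordinate map is a bijection that preserves Lebesgue measure. Indeed, the first basis element is constant, and for each value of the first coordinate the remaining ones form a map of the same kind in one dimension less. The claim follows by induction and Fubini's theorem. Integrating over the last block of coordinates is integrating over a slice, which proves the lemma.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\A$ be positive and trace class, let $d>q$ with $\sigma_d>0$, and let $0<\rho<1$. Set
\[
 v=\frac{2(1-\rho)^3}{N+Cd/\rho^2}\sum_{i=q+1}^d\sigma_i^2.
\]
There is a random operator $\mathcal B\in\mathcal U_\rho(\A)$ such that every $(s,t,q)$-algorithm, applied to $\mathcal B$, satisfies
\[
 \E(T-\tr\mathcal B)^2\ge v,\qquad
 \P(|T-\tr\mathcal B|\le a)\le a/\sqrt v\quad\text{for all }a>0.
\]
\end{thm}
\begin{proof}
Let $D=\operatorname{diag}(\sigma_1,\ldots,\sigma_d)$ and $b=\sum_{i=q+1}^d\sigma_i^2$. In an eigenbasis of $\A$, we obtain $\mathcal B$ by replacing the leading block $D$ with
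\[
 X=D(I+F),\qquad F\in\mathcal F:=\{F\in\R^{d\times d}:DF\text{ is symmetric}\},\quad\|F\|\le\rho.
\]
The symmetric matrix $D^{-1/2}(X-D)D^{-1/2}$ is similar to $F$, so $\mathcal B\in\mathcal U_\rho(\A)$.

The remaining block is known, and its contributions to samples and products can be simulated. It therefore suffices to consider estimating $\tr X$ with queries in $\R^d$. We condition on the seed. After Gram--Schmidt and padding, there are exactly $q$ orthonormal queries.

\emph{Step 1: the prior.}
Give $\mathcal F$ the Frobenius inner product. Let $\omega=\rho/4$, $\kappa=16d/\omega^2$, and let $\pi_0$ be the centered Gaussian measure on $\mathcal F$ with covariance $I/\kappa$. A standard Gaussian element of $\mathcal F$ is a conditional expectation of a standard Gaussian $d\times d$ matrix, so its expected spectral norm is at most $2\sqrt d$. Markov's inequality gives $\pi_0(\|F\|\le\omega)\ge1/2$.

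Let $\chi$ be the convolution on $\mathcal F$ of $\omega^{-2}\operatorname{dist}(\cdot,\{\|F\|\le2\omega\})^2$ with a smooth probability density supported in the Frobenius ball of radius $\omega$. Then $\chi$ is smooth and nonnegative, $\chi=0$ for $\|F\|\le\omega$, and $\chi\ge1$ for $\|F\|\ge\rho$. The squared distance to a convex set has a $2$-Lipschitz gradient. Thus $\|\nabla^2\chi\|\le2/\omega^2$ and, by nonnegativity, $\|\nabla\chi\|_\HS^2\le4\chi/\omega^2$.

We draw $F$ from the density $\pi\propto(1-\chi)_+^4\exp(-\kappa\|F\|_\HS^2/2)$. It is $C^2$, compactly supported, and satisfies
\begin{equation}\label{eq:prior}
 -\nabla^2\log\pi\preceq\Big(\kappa+\frac{24}{\omega^2(1-\chi)^2}\Big)I\quad\text{where }\pi>0,
 \qquad \E_\pi(1-\chi)^{-2}\le2.
\end{equation}

\emph{Step 2: a direction invisible to the products.}
Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the queries, and put
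\[
 H_0=V(V^TD^{-2}V)^{-1}V^T,\qquad H=H_0/\tr H_0.
\]
Cauchy interlacing gives $\tr H_0\ge b$. Since $H_0D^{-2}H_0=H_0$,
\begin{equation}\label{eq:H}
 H\in\mathcal S_q,\qquad\tr H=1,\qquad\|D^{-1}H\|_\HS^2=1/\tr H_0\le1/b.
\end{equation}

Let $p$ be the joint density of $X$ and the samples. Write $\partial$ for differentiation with respect to $X$ in the direction $H$, with $H$ and the samples held fixed. For fixed samples, both $T$ and $H$ are constant on each slice, and $p$ is $C^2$ with compact support. For Lipschitz $\psi$, the functions $\partial[\psi(T-\tr X)p]$ and $\partial^2p$ therefore integrate to zero over each slice. Applying Lemma~\ref{lem:slice} and integrating over the samples gives
\begin{equation}\label{eq:parts}
 \E\,\psi'(T-\tr X)=\E[\psi(T-\tr X)\,\partial\log p],\qquad
 \mathcal I:=\E(\partial\log p)^2=-\E\,\partial^2\log p,
\end{equation}
provided $\E\psi(T-\tr X)^2<\infty$. These integrations are justified because $(\partial\log p)^2$ and $|\partial^2\log p|$ are bounded by a multiple of $(1-\chi)^{-2}$ plus a polynomial in the samples, and $\partial p=\partial^2p=0$ where $p=0$.

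Take $\psi(u)=u$, unless the mean squared error is infinite, and then $\psi(u)=\max(-a,\min(u,a))$. The Cauchy--Schwarz inequality yields
\[
 \E(T-\tr X)^2\ge1/\mathcal I,\qquad\P(|T-\tr X|\le a)\le a\sqrt{\mathcal I}.
\]

\emph{Step 3: bounding $\mathcal I$.}
Since $H$ depends on the samples, we bound $-\partial^2\log p$ pointwise. Write the two sample matrices as $X^{1/2}\Omega_1$ and $X\Omega_2$, so that $\Omega_1\in\R^{d\times s}$ and $\Omega_2\in\R^{d\times t}$ are standard Gaussian. Put $B=X^{-1}H$ and $K=X^{-1/2}HX^{-1/2}$. By~\eqref{eq:H},
\[
 \|K\|_\HS^2=\tr B^2\le\|B\|_\HS^2=\|(I+F)^{-1}D^{-1}H\|_\HS^2\le\frac1{(1-\rho)^2b}.
\]
Up to constants, the log-likelihoods of the residual samples $x_i$ and the range samples $y_i$ are
\[
 \ell_1=-\frac s2\log\det X-\frac12\sum_ix_i^TX^{-1}x_i,\qquad
 \ell_2=-t\log\det X-\frac12\sum_i\|X^{-1}y_i\|^2.
\]
Differentiating twice gives
\begin{align*}
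 -\partial^2\ell_1&=\tfrac s2\tr K^2+\tr\big(K^2(\Omega_1\Omega_1^T-sI)\big)
 \le\|B\|_\HS^2\big(\tfrac s2+\|\Omega_1\Omega_1^T-sI\|\big),\\
 -\partial^2\ell_2&=t\tr B^2+t\|B\|_\HS^2+\tr\big((B^TB+2B^2)(\Omega_2\Omega_2^T-tI)\big)\\
 &\le\|B\|_\HS^2\big(2t+3\|\Omega_2\Omega_2^T-tI\|\big).
\end{align*}
By~\eqref{eq:prior} and~\eqref{eq:H}, the prior contributes at most $(\kappa+48/\omega^2)/b\le1024d/(\rho^2b)$ to $\mathcal I$. Using~\eqref{eq:KL} with $\Gamma=I_d$, we conclude that
\[
 \mathcal I\le\frac{N/2+4C_1(\sqrt{dN}+d)+1024d/\rho^2}{(1-\rho)^2b}
 \le\frac{(1+\rho)N+Cd/\rho^2}{2(1-\rho)^2b}\le\frac1v.\qedhere
\]
\end{proof}

\subsection{Trace estimation from range samples}

To match Theorem~\ref{thm:lower}, we need to obtain variance close to $\|\A\|_\HS^2/(2t)$ from $t$ range samples. We start by expressing $\tr(\A)$ through resolvents of $\Sigma=\A^2$ whose shifts stay away from zero.

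Let $L\ge2$ be even, $\mu>0$ and $\zeta=2\mu^2$. Let $z_1,\ldots,z_L$ be the roots of $z^L=-\zeta^L$, and let $\varphi(u)=u^L/(u^L+\zeta^L)$ be the associated Butterworth filter. With the principal square root, define the measures
\begin{equation}\label{eq:measures}
 \lambda=\frac1L\sum_{i=1}^L\delta_{z_i},\qquad
 \nu(dz)=\frac{\varphi(z)}{\pi\sqrt z}\,\mathbf 1_{[\mu^2,\infty)}(z)\,dz+\sqrt{-z}\,\lambda(dz).
\end{equation}

\begin{lemma}\label{lem:scalar}
For $u\ge0$ we have $|u+z_i|\ge(u+\zeta)/L$. For $\sigma>0$,
\[
 0\le\sigma-\int\frac{\sigma^2}{\sigma^2+z}\,\nu(dz)-\sigma\int\frac{z}{\sigma^2+z}\,\lambda(dz)\le2^{-L}\sigma.
\]
\end{lemma}
\begin{proof}
Since $|\arg z_i|\le\pi-\pi/L$, we have $|u+z_i|\ge(u+\zeta)\sin(\pi/(2L))\ge(u+\zeta)/L$.

The set of roots is invariant under negation. Logarithmic differentiation of $u^L+\zeta^L$ therefore gives $\varphi(u)=\int u(u\pm z)^{-1}\lambda(dz)$ for either sign. The number $w_i=\sqrt{-z_i}$ has positive real part, so
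\[
 \frac{\sigma-w_i}{\sigma^2+z_i}=\frac1{\sigma+w_i}=\frac1\pi\int_0^\infty\frac{\sqrt z\,dz}{(z+\sigma^2)(z-z_i)}.
\]
Multiplying by $\sigma^2$ and averaging over $i$ yields
\[
 \sigma\varphi(\sigma^2)=\int\frac{\sigma^2}{\sigma^2+z}\,\nu(dz)+\int_0^{\mu^2}\frac{\sigma^2}{\sigma^2+z}\,\frac{\varphi(z)}{\pi\sqrt z}\,dz.
\]
The last integral lies in $[0,2^{-L}\sigma]$, because $0\le\varphi\le2^{-L}$ on $[0,\mu^2]$. Finally, $1-\varphi(\sigma^2)=\int z(\sigma^2+z)^{-1}\lambda(dz)$.
\end{proof}

Summed over the eigenvalues, the first integral in the lemma involves only resolvents of $\Sigma$. The second has one additional factor $\A$, which residual samples can supply. It suppresses eigenvalues much larger than $\mu$, so few such samples are needed.

Algorithm~\ref{alg:range} replaces $z(\Sigma+z)^{-1}$ by a nearly unbiased estimate $G(z)$, defined on the complexification of $\H$. The operator $I-G(z)$ has finite rank and trace norm $\mathcal O(1/z)$ as $z\to\infty$, so the integral in the algorithm converges. By conjugation symmetry, $\bar G$ and $T'$ are real.

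\begin{algorithm}[ht]
\caption{Trace estimation from range samples}\label{alg:range}
\begin{algorithmic}
\State \textbf{Input:} Residual samples $x_1,\ldots,x_{2r}$; $t$ range samples; parameter $0<\eta\le1/8$
\State \textbf{Output:} Estimate of $\tr(\A)$
\State Set $L=2\lceil\log(t+2)\rceil$, $\theta=\eta/L$, $n=\lfloor\eta t/L\rfloor$, $k=\theta^2n/(16C_1^2)$.
\State Set $\hat\tau=\frac1r\sum_{i=1}^r\|x_i\|^2$. If $\hat\tau=0$, return $0$. Otherwise use $\mu=\hat\tau/k$ in~\eqref{eq:measures}.
\State Split the range samples into batches $0,\ldots,L$ of sizes $n_1=t-Ln$ and $n_j=n$ for $j\ne1$.
\State Form their sample covariances $S_0,\ldots,S_L$. Put $E_j=S_j-S_0$ and $\mathcal R_z=(S_0+z)^{-1}$.
\State Define $G(z)=z\sum_{\ell=0}^L(-1)^\ell\,\mathcal R_z(E_1\mathcal R_z)\cdots(E_\ell\mathcal R_z)$ and $\bar G=\int G(z)\,\lambda(dz)$.
\State Compute $T'=\int\tr(I-G(z))\,\nu(dz)+\frac1r\sum_{i=r+1}^{2r}\langle\bar Gx_i,x_i\rangle$.
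\State \textbf{Return} the point $T$ of $[0,2\hat\tau]$ nearest to $T'$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:range}
If $r\ge48L$ and $t\ge C\eta^{-3}L^4$, then for every positive trace-class $\A$, Algorithm~\ref{alg:range} satisfies
\[
 \big(\E(T-\tau)^2\big)^{1/2}\le(1+C\eta)\frac{\|\A\|_\HS}{\sqrt{2t}}
 +C\tau\Big(\frac{L^{5/2}}{\eta^{3/2}\sqrt{rt}}+\frac{L^4}{\eta^2t}\Big).
\]
\end{prop}
\begin{proof}
Assume $\A\ne0$. The hypotheses give $n\ge\eta t/(2L)$ and $k\ge c\eta^3t/L^3\ge2L$. Also $e^{-L}\le t^{-2}$.

\emph{Step 1: the pilot estimates.}
Let $W_0=(\Sigma+\mu^2)^{-1/2}$, and let $\mathcal E$ be the event
\[
 |\hat\tau-\tau|\le\tau/2,\qquad\|W_0(S_0-\Sigma)W_0\|\le\theta/2.
\]
By~\cite[Theorem 4]{BGKO},
\[
 \P(|\hat\tau-\tau|>u)\le2\exp\Big(-\frac{ru^2}{4(\|\A\|_\HS^2+u\|\A\|)}\Big),
\]
so the first condition fails with probability at most $2e^{-r/24}$. When it holds, $W_0\Sigma W_0$ has norm at most $1$ and trace $\sum_i\sigma_i^2/(\sigma_i^2+\mu^2)\le\tau/(2\mu)\le k$. Then~\eqref{eq:KL} applies to every batch with $\beta\le\theta/2$. Thus $\P(\mathcal E^c)\le3e^{-2L}\le3t^{-4}$.

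Since $|T-\tau|\le\tau+2\hat\tau$ and $\E\hat\tau^4\le105\tau^4$, the event $\mathcal E^c$ contributes at most $C\tau^2/t^2$ to the mean squared error. On $\mathcal E$ we have $|T-\tau|\le|T'-\tau|$ and
\begin{equation}\label{eq:mu}
 \tau/t\le\mu\le\tau,\qquad\mu\tau\le C\tau^2L^3/(\eta^3t),\qquad\tr S_0\le n\|S_0\|\le2t\tau^2.
\end{equation}
For the rest of the proof, condition on values of $(\hat\tau,S_0)$ in $\mathcal E$. Write $\rms Y=(\E\|Y\|^2)^{1/2}$, and similarly $\rms Y_\HS$.

\emph{Step 2: rescaling the series.}
For $z$ in the support of $\nu$, let $a=1$ if $z$ is real and $a=L$ otherwise. Suppressing the dependence on $z$, set
\[
 W=(\Sigma+|z|)^{-1/2},\quad K_*=(\Sigma+|z|)(\Sigma+z)^{-1},\quad F_j=WE_jW,\quad\bar F=W(\Sigma-S_0)W.
\]
Lemma~\ref{lem:scalar} gives $\|K_*\|\le a$. The $F_j$ are independent with mean $\bar F$. Since $|z|\ge\mu^2$, Step 1 gives $\|\bar F\|\le\theta/2$ and $\rms{F_j}\le\theta$. As $a\theta\le1/8$, the operator $K=(K_*^{-1}-\bar F)^{-1}$ satisfies
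\[
 \mathcal R_z=WKW,\qquad\|K\|\le2a,\qquad\|K-K_*\|\le a^2\theta.
\]
Consequently,
\[
 G(z)=zWMW,\qquad M=\sum_{\ell=0}^L(-1)^\ell K(F_1K)\cdots(F_\ell K),\qquad\rms M\le4a.
\]

Besides $\|zW^2\|\le1$ and $\|\A W\|\le1$, we need bounds involving $h(u)=\|\Sigma(\Sigma+u)^{-1}\|_\HS$. The inequality $\zeta\sigma/(\sigma^2+\zeta)\le\mu$ implies
\begin{equation}\label{eq:poles}
 \sqrt\zeta\,h(\zeta)\le\sqrt{\mu\tau},\qquad\|\zeta\A(\Sigma+\zeta)^{-1}\|_\HS\le\sqrt{\mu\tau}.
\end{equation}
Moreover, $\int_0^\infty h(u)^2du=\|\A\|_\HS^2$ and $h(u)\le\tau\|\A\|_\HS/u$. Using the first fact with Cauchy--Schwarz on $[\mu^2,\tau^2]$, and the second on $[\tau^2,\infty)$, gives
\begin{equation}\label{eq:line}
 \int_{\mu^2}^\infty\frac{h(u)}{\sqrt u}\,du\le\big(\sqrt{2\log(\tau/\mu)}+2\big)\|\A\|_\HS\le3\sqrt L\,\|\A\|_\HS.
\end{equation}

\emph{Step 3: the residual samples.}
Given the range samples, the mean of $T'$ is
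\[
 \Phi=\int\tr(I-G(z))\,\nu(dz)+\int\tr(\A G(z))\,\lambda(dz).
\]
By~\eqref{eq:quad}, then~\eqref{eq:holder} with $Y=\A^{1/2}W$, and~\eqref{eq:poles},
\begin{equation}\label{eq:err1}
 \big(\E(T'-\Phi)^2\big)^{1/2}\le\sqrt{2/r}\;\rms{\A^{1/2}\bar G\A^{1/2}}_\HS\le CL\sqrt{\mu\tau/r}.
\end{equation}

\emph{Step 4: the bias.}
If $M$ were equal to $K_*$, then $G(z)=z(\Sigma+z)^{-1}$, and Lemma~\ref{lem:scalar} would give $|\Phi-\tau|\le2^{-L}\tau\le\tau/t$. By independence,
\[
 \Theta:=K_*-\E M=K_*(-\bar FK)^{L+1}.
\]
Here $\|\bar FK\|\le1/8$, and $\|\bar F\|_{\tr}\le3t\tau^2/|z|$ by~\eqref{eq:mu}. Hence
\[
 \|\Theta\|\le L\,8^{-L},\qquad\|\Theta\|_{\tr}\le6L^2\,8^{-L}\,t\tau^2/|z|.
\]
Since $\int|z|^{-1}|\nu|(dz)\le2/\mu\le2t/\tau$, $8^{-L}\le t^{-4}$ and $L^2\le t$, we obtain
\begin{equation}\label{eq:err2}
 |\E\Phi-\tau|\le\frac\tau t+\int\|\Theta\|_{\tr}\,|\nu|(dz)+\tau\int\|\Theta\|\,\lambda(dz)\le\frac{C\tau}t.
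\end{equation}

\emph{Step 5: the variance of $\Phi$.}
The terms of $M$ that contain $F_j$ sum to $-U_jF_jV_j$, where
\[
 U_j=(-1)^{j-1}K(F_1K)\cdots(F_{j-1}K),\qquad
 V_j=\sum_{\ell=j}^L(-1)^{\ell-j}K(F_{j+1}K)\cdots(F_\ell K).
\]
The three factors are independent, with $\rms{U_j}\le2a(2a\theta)^{j-1}$ and $\rms{V_j}\le4a$. As a function of $S_j$, the quantity $\Phi$ is therefore affine, with linear part $\tr(B_jS_j)$ and
\[
 B_j=\int WV_j(zW^2)U_jW\,\nu(dz)-\int WV_j(zW\A W)U_jW\,\lambda(dz).
\]
The Efron--Stein inequality and~\eqref{eq:quad} give
\begin{equation}\label{eq:ES}
 \operatorname{Var}\Phi\le\sum_{j=1}^L\frac2{n_j}\,\rms{\A B_j\A}_\HS^2.
\end{equation}

Write $B_j=B_j'+B_j''$, where $B_j'$ comes from the half-line and $B_j''$ from the points $z_i$. By~\eqref{eq:holder} with $Y=\A W$, together with~\eqref{eq:poles} and~\eqref{eq:line},
\[
 \rms{\A B_j''\A}_\HS\le16L^2\,4^{1-j}\sqrt{\mu\tau},\qquad
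 \rms{\A B_j'\A}_\HS\le C(2\theta)^{j-1}\sqrt L\,\|\A\|_\HS.
\]

The term $B_1'$ determines the leading constant and needs a sharper bound. On the half-line $K_*=I$, so $\|U_1-I\|\le\theta$ and $\rms{V_1-I}\le7\theta$. Replacing $U_1$ and $V_1$ by $I$ thus changes $\A B_1'\A$ by at most $C\theta\sqrt L\|\A\|_\HS$ in the norm $\rms\cdot_\HS$. After this replacement, the operator is diagonal in an eigenbasis of $\A$, with entries
\[
 0\le\frac{\sigma_i^2}\pi\int_{\mu^2}^\infty\frac{\varphi(z)\sqrt z}{(\sigma_i^2+z)^2}\,dz\le\frac{\sigma_i}2.
\]
Hence $\rms{\A B_1'\A}_\HS\le(\frac12+C\eta)\|\A\|_\HS$.

Since $n_1\ge(1-\eta)t$ and $\theta^2L/n\le2\eta/t$, it follows that
\[
 \sum_{j=1}^L\frac2{n_j}\rms{\A B_j'\A}_\HS^2\le(1+C\eta)\frac{\|\A\|_\HS^2}{2t}.
\]
Minkowski's inequality in~\eqref{eq:ES} now yields
\begin{equation}\label{eq:err3}
 (\operatorname{Var}\Phi)^{1/2}\le(1+C\eta)\frac{\|\A\|_\HS}{\sqrt{2t}}+CL^2\sqrt{\mu\tau/n}.
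\end{equation}
Adding~\eqref{eq:err1}, \eqref{eq:err2} and~\eqref{eq:err3}, and inserting~\eqref{eq:mu}, completes the proof.
\end{proof}

\subsection{Deflating both kinds of samples}

The projector $P=I-QQ^*$ in~\eqref{eq:hpp} cannot be combined directly with Algorithm~\ref{alg:range}, because $P\A^2P$ is in general not the square of $P\A P$. The oblique projector familiar from Gaussian conditioning does preserve this relation.

\begin{lemma}\label{lem:deflate}
For an orthonormal quasimatrix $Q$, set $J=I-\A Q(Q^*\A Q)^\dagger Q^*$ and $\Delta=J\A$. Then
\[
 J\A J^*=\Delta,\qquad J\A^2J^*=\Delta^2,\qquad0\preceq\Delta\preceq(I-QQ^*)\A(I-QQ^*).
\]
Both $J$ and $\tr(\A-\Delta)=\tr\big((Q^*\A Q)^\dagger(\A Q)^*\A Q\big)$ can be computed from $Q$ and $\A Q$.
\end{lemma}
\begin{proof}
We have $\Delta=\A^{1/2}(I-\Pi)\A^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $\A^{1/2}Q$. Thus $0\preceq\Delta\preceq\A$ and $\Delta Q=0$. Compressing by $I-QQ^*$ gives the stated ordering. Finally, $J\A J^*=\Delta J^*=\Delta$ and $J\A^2J^*=\Delta\Delta^*=\Delta^2$.
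\end{proof}

\begin{algorithm}[ht]
\caption{Trace estimation with budget $(s,t,q)$}\label{alg:full}
\begin{algorithmic}
\State \textbf{Input:} $s$ residual samples; $t$ range samples; $q$ products; parameter $0<\eta\le1/8$
\State \textbf{Output:} Estimate of $\tr(\A)$
\State Set $r=\lfloor\eta s\rfloor$ and form the sample covariance $\hat\A$ of $r$ residual samples.
\State Let $Q$ contain $\min(q,\operatorname{rank}\hat\A)$ leading orthonormal eigenvectors of $\hat\A$. Compute $\A Q$.
\State Apply $J$ from Lemma~\ref{lem:deflate} to all unused samples.
\State Let $T_1$ be the mean squared norm of $s-3r$ of the transformed residual samples.
\State If $t<\eta s$, return $\tr(\A-\Delta)+T_1$.
\State Let $T_2$ be the output of Algorithm~\ref{alg:range} on the remaining transformed samples.
\State \textbf{Return} $\tr(\A-\Delta)+(sT_1+4tT_2)/N$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
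Let $0<\eta\le1/8$ and $s\ge C\eta^{-4}\log^4(t+2)$. For every positive trace-class $\A$, the output $T$ of Algorithm~\ref{alg:full} satisfies
\[
 \big(\E(T-\tau)^2\big)^{1/2}\le\sqrt{\frac2N}\,
 \Big((1+C\eta)\|\A-\A_q\|_\HS+\frac{C\log^4(t+2)}{\eta^2\sqrt s}\,\tau\Big).
\]
\end{thm}
\begin{proof}
Let $\xi=\|\A-\hat\A\|_\HS$, so that $\E\xi^2=(\tau^2+\|\A\|_\HS^2)/r\le2\tau^2/r$. Lemma~\ref{lem:deflate} and the optimality of $\hat\A_q$ give $\tr\Delta\le\tau$ and
\begin{equation}\label{eq:Delta}
 \|\Delta\|_\HS\le\|\hat\A-\hat\A_q\|_\HS+\xi\le\|\A-\A_q\|_\HS+2\xi.
\end{equation}

Condition on $Q$. The transformed samples are independent, with distributions $N(0,\Delta)$ and $N(0,\Delta^2)$. In particular, $T_1$ is unbiased for $\tr\Delta$, with variance at most $2\|\Delta\|_\HS^2/((1-3\eta)s)$. If $t<\eta s$, this is at most $2(1+C\eta)\|\Delta\|_\HS^2/N$.

If $t\ge\eta s$, Proposition~\ref{prop:range} applies to $\Delta$. Since $T_1$ is unbiased and independent of $T_2$, their weighted mean squared errors add. The leading terms combine as
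\[
 \frac{s^2}{N^2}\cdot\frac2s+\frac{16t^2}{N^2}\cdot\frac1{2t}=\frac2N.
\]
After multiplication by $4t/N$, the remainder in Proposition~\ref{prop:range} is at most $C\eta^{-2}L^4\tau/\sqrt{sN}$.

In both cases, the conditional root mean squared error is at most
\[
 (1+C\eta)\sqrt{2/N}\,\|\Delta\|_\HS+C\eta^{-2}\log^4(t+2)\,\tau/\sqrt{sN}.
\]
Taking the $L^2$ norm over $Q$ and using~\eqref{eq:Delta} proves the claim.
\end{proof}

\subsection{The minimax error}

The two bounds now give the main result. Put $c_0=2$, $c_q=1/(2q)$ for $q\ge1$, and, for $s\ge1$,
\[
 \gamma=\frac{(q+1)\log^8(t+2)}s.
\]

\begin{thm}\label{thm:main}
Let $\H$ be infinite-dimensional.
\begin{enumerate}
\item[(a)] For all $s,t,q\ge0$,
\[
 R(s,t,q)\ge\frac c{(q+1)(s+t+q+1)}.
\]
If $q\le s$ and $s\ge C\log^4(t+2)$, this bound is attained within a factor $C\log^8(t+2)$. For all budgets, an algorithm with relative error at most $\varepsilon$ with probability at least $1/2$ on every $\A$ must satisfy $(q+1)(s+t+q+1)\ge c\varepsilon^{-2}$.

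\item[(b)] As $\gamma\to0$, uniformly in $s,t,q$,
\[
 R(s,t,q)=\big(1+\mathcal O(\gamma^{1/6})\big)\frac{c_q}{s+4t}.
\]

\item[(c)] Fix $\A$, $q$ and $0<\rho<1$. As $\gamma\to0$, every limit point of
\[
 (s+4t)\,\inf_T\ \sup_{\mathcal B\in\mathcal U_\rho(\A)}\E(T-\tr\mathcal B)^2
\]
lies between $2(1-\rho)^3\sum_{i>q}\sigma_i^2$ and $2(1+\rho)^2\sum_{i>q}\sigma_i^2$. Algorithm~\ref{alg:full} with $\eta=\gamma^{1/6}$ achieves the upper bound without knowing $\A$ or $\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:lower} to an orthogonal projector of rank $d=\max(2q,1)$. Since $\tr\mathcal B\le(1+\rho)d$ and $2(d-q)/d^2=c_q$,
\begin{equation}\label{eq:global}
 R(s,t,q)\ge\frac{(1-\rho)^5c_q}{N+C(q+1)/\rho^2}.
\end{equation}
The choice $\rho=1/2$ gives the lower bound in (a). The probability bound of Theorem~\ref{thm:lower}, with $a=3\varepsilon d/2$, gives the last claim in (a). The upper bound in (a) follows from Theorem~\ref{thm:upper} with $\eta=1/8$, because $2\|\A-\A_q\|_\HS^2\le c_q\tau^2$ by~\eqref{eq:tail} for $q\ge1$ and trivially for $q=0$.

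For (b), take $\rho=((q+1)/N)^{1/3}=\mathcal O(\gamma^{1/3})$ in~\eqref{eq:global}. In the other direction, $\eta=\gamma^{1/6}$ is admissible in Theorem~\ref{thm:upper} for small $\gamma$ and gives
\begin{equation}\label{eq:final}
 \big(N\,\E(T-\tau)^2/2\big)^{1/2}\le\|\A-\A_q\|_\HS+C\gamma^{1/6}\tau/\sqrt{q+1}.
\end{equation}
Using $2\|\A-\A_q\|_\HS^2\le c_q\tau^2$ again proves (b).

For (c), apply~\eqref{eq:final} to $\mathcal B$, whose eigenvalues are at most $(1+\rho)\sigma_i$. The lower bound is trivial if $\operatorname{rank}\A\le q$. Otherwise, apply Theorem~\ref{thm:lower} with fixed $d$, let $N\to\infty$, and then let $d$ increase to the rank of $\A$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Comparison with infHutch and infHutch++}

Fix $q$ and an operator of rank greater than $q$. Suppose that $Q$ in~\eqref{eq:hpp} has at most $q$ columns and is independent of the residual samples. By~\eqref{eq:quad} and interlacing, the variance is at least $2\sum_{i>q}\sigma_i^2/s$, however $Q$ is chosen. As $\gamma\to0$, this exceeds the mean squared error of Algorithm~\ref{alg:full} by a factor of at least $(1-o(1))(1+4t/s)$, which tends to five for $s=t$. In contrast, for $t=q=0$, Theorem~\ref{thm:main}(c) shows that infHutch is locally asymptotically minimax at every operator.

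\subsection{Few products}

For worst-case relative root mean squared error $\varepsilon$, with $q\ge1$ and $\gamma\to0$, the optimal budgets satisfy $q(s+4t)\sim1/(2\varepsilon^2)$. For instance, $q\sim\varepsilon^{-1/2}$ products and $s\sim\varepsilon^{-1/2}\log^9(1/\varepsilon)$ residual samples call for $t\sim\varepsilon^{-3/2}/8$ range samples. Without products, $\log^9(1/\varepsilon)$ residual samples and $(\frac12+o(1))\varepsilon^{-2}$ range samples suffice, whereas infHutch needs $2\varepsilon^{-2}$ residual samples.

\subsection{A Green's operator}

The inverse Dirichlet Laplacian on $[0,\pi]$ has eigenvalues $\sigma_i=i^{-2}$. For fixed $q$ and $\gamma\to0$, its local minimax mean squared error is asymptotically $2\sum_{i>q}i^{-4}/(s+4t)$. The numerator behaves like $2/(3q^3)$ for large $q$. Near this operator, doubling the number of products thus saves a factor of about eight in samples, and no adaptive choice of products saves more.

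\section{Conclusion}

We have proved a lower bound for every division of the budget among the three resources of idealized infHutch++. When $(q+1)\log^8(t+2)=o(s)$, the bound is attained, including its constant, by an estimator that requests all products in one batch. In that regime the best use of $q$ products is to remove the $q$ largest eigenvalues, and the samples matter only through $s+4t$.

We have not optimized the power of the logarithm, and we do not know whether a logarithm is needed. The leading constant for $q$ comparable to $s$, which includes the equal split of~\cite{BGKO}, is not determined here.

\end{document}
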